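# On Optimal Sequential Prediction for Ergodic Processes with Infinite Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel constructed, for each $p>1$, a prediction scheme that is Cesaro optimal under the loss $|u-v|^p$ for every ergodic process with a finite moment of some order $q>p$. Later work reached the order $q=p$. This paper goes below that order, where every scheme may have infinite average loss. We exhibit one explicit scheme that is Cesaro optimal for an ergodic process whenever the process has any Cesaro optimal scheme satisfying a uniform integrability condition. For the squared loss, this condition involves only the predictions.

We then prove a zero-infinity law. Either some forecaster with access to the infinite past beats the constant prediction $0$ by an unbounded average margin, or our scheme is optimal against all such forecasters. The law needs no moments when $p\le2$, and a moment of order $p-2$ when $p>2$. As a consequence, independent noise need only have a moment of order $p-1$. For i.i.d. processes that moment is necessary for an optimal scheme to exist.

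**Key words and phrases:** Sequential prediction, ergodic process, heavy tails, regret, zero-infinity law.

## 1 Introduction

Let $\mathbf X=\{X_t:t\in\mathbb Z\}$ be a real-valued process, let $\mathcal F_t=\sigma(X_s:s\le t)$, and fix $1<p<\infty$. A *forecast* is a sequence $F=\{F_t:t\ge1\}$ in which $F_t$ is $\mathcal F_{t-1}$-measurable. A *prediction scheme* is a forecast in which $F_t$ is a measurable function of $X_1,\dots,X_{t-1}$ alone. The average loss of $F$ is
$$L_n(F)=\frac1n\sum_{t=1}^n|F_t-X_t|^p .$$

**Definition:** A scheme $G$ is *Cesaro optimal* for $\mathbf X$ if
$$\liminf_{n\to\infty}\,[L_n(F)-L_n(G)]\ge0\quad\text{wp1}\tag{1}$$
for every scheme $F$. A forecast $G$ is *fully optimal* if (1) holds for every forecast $F$.

Throughout, ergodic means stationary and ergodic. Algoet [1] found schemes that are Cesaro optimal for all ergodic processes with values in a given bounded interval. Building on the aggregation approach of Györfi, Lugosi and Morvai [7], Nobel [14, Theorem 6] required only that $E|X_0|^q<\infty$ for some $q>p$. Györfi and Ottucsák [8] treated the squared loss with side information under a fourth moment.

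The closest later results are those of Morvai and Weiss [13] and Blanchard and Jaillet [4]. The former estimate the conditional mean of every ergodic $L_p$ process in Cesaro mean of order $p$. For $p=2$ this gives Cesaro optimality whenever $EX_0^2<\infty$. The latter study online regression under power losses for empirically integrable responses, which in the ergodic case means $E|X_0|^p<\infty$. We know of no universal result for (1) that goes below this moment.

The definition (1), however, involves only differences of losses. It remains meaningful when all average losses diverge, as they do under the squared loss for a signal observed in noise of infinite variance. We replace the moment condition by the following one.

**Definition:** A forecast $G$ is *regular* for $\mathbf X$ if the variables $Z_t=(1+|G_t|)^2(1+|G_t|+|X_t|)^{p-2}$ satisfy
$$\lim_{b\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nZ_t\,I\{Z_t>b\}=0\quad\text{wp1}.\tag{2}$$

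When $p\le2$ we have $Z_t\le(1+|G_t|)^p$, so every bounded forecast is regular, whatever the data. For all $p$, (2) implies that $\sum_{t\le n}Z_t=O(n)$ and $Z_n=o(n)$.

### 1.1 Overview

Section 2 collects preliminary facts. Sections 3 and 4 treat uniqueness and aggregation for arbitrary processes. The main results, in Section 5, concern a single deterministic scheme $H$ that depends only on $p$.

Theorem 1 shows that $H$ is Cesaro optimal for every ergodic process that has a regular Cesaro optimal scheme. The form of this statement follows Hanneke's program of learning whenever learning is possible [9]. Theorem 2 gives a necessary and sufficient condition for $H$ to be regular and fully optimal. The hypothesis $E|X_0|^p<\infty$ says that the cumulative *loss* of the zero forecast grows at most linearly. Theorem 2 asks this only of its *regret*, together with a moment of order $p-2$ if $p>2$. Explicit moment conditions, and limits on further improvement, are given in Section 5.4. The longer proofs are in Section 6.

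## 2 Preliminary Results

We may take $\mathbf X$ to be the coordinate process on $\mathbb R^{\mathbb Z}$, with left shift $T$. Write $E_t=E(\cdot\,|\,\mathcal F_t)$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Asymptotic relations hold with probability one, and the constants implicit in $O(\cdot)$ may be random. Sums without limits run over $1\le t\le n$.

The first lemma combines theorems of Tanny [17] and O'Brien [15]. The second is Lévy's form of the Borel-Cantelli lemma (see [16]).

**Lemma A** *If $\{Y_t:t\in\mathbb Z\}$ is non-negative and ergodic, and $Y_n=O(n)$, then $Y_n/n\to0$ and $Y_{-n}/n\to0$ wp1.*

**Lemma B** *If $\{\mathcal G_i\}$ is a filtration and $A_i\in\mathcal G_i$, then wp1 the events $A_i$ occur finitely often if and only if $\sum_iP(A_i\,|\,\mathcal G_{i-1})<\infty$.*

Set $r=\min(p,2)$, and define
$$Y_t=|X_t|^{p-1},\qquad\psi(u)=|u|^{p-1}\operatorname{sgn}u,\qquad\Gamma(u,d)=d^2(|u|+|d|)^{p-2},$$
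with $\Gamma(u,0)=0$. Thus $Z_t=\Gamma(X_t,1+|G_t|)$.

**Lemma 1** *For all real $u,v,d,d'$ and all $\lambda\ge0$:*

*(a) $c\,\Gamma(u,d)\le|u+d|^p-|u|^p-p\,d\,\psi(u)\le C\,\Gamma(u,d)$.*

*(b) $\Gamma(u,d)$ increases with $|d|$, and $\Gamma(u,\lambda d)\le\max(\lambda^2,\lambda^p)\Gamma(u,d)$. Hence $\Gamma(u,d+d')\le C[\Gamma(u,d)+\Gamma(u,d')]$.*

*(c) $\Gamma(u+v,d)\le C\,\Gamma(u,d)$ if $|v|\le|d|$.*

*(d) $\Gamma(u,d)\le C(|d|^p+|d||u|^{p-1})$ and $|d|^p\le C\,\Gamma(u,d)+|d||u|^{p-1}$.*

**Proof:** Part (a) is trivial for $u=0$, and otherwise reduces by homogeneity to $u=1$. The ratio of the middle term to $\Gamma(1,d)$ is positive and continuous for $d\ne0$. It tends to $p(p-1)/2$ at zero and to $1$ at $\pm\infty$, which proves (a).

For (b), the derivative of $\log\Gamma$ with respect to $\log|d|$ lies between $2$ and $p$. For (c), the numbers $|u+v|+|d|$ and $|u|+|d|$ are within a factor of two. For (d), consider separately the cases $|u|\le|d|$ and $|u|>|d|$. ∎

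**Lemma 2** *Let $\mathbf X$ be ergodic and let $\Lambda$ be integrable. If $\zeta_t$ is $\mathcal F_t$-measurable and $|\zeta_t|\le\Lambda\circ T^t$, then $\sum(\zeta_t-E_{t-1}\zeta_t)=o(n)$.*

**Proof:** The strong law for bounded martingale differences applies to $\zeta_tI\{|\zeta_t|\le b\}$. By the ergodic theorem, the remainder contributes at most $2E[\Lambda I\{\Lambda>b\}]$ to the limiting average. Let $b\to\infty$. ∎

## 3 Calibration and Uniqueness of Optimal Schemes

In this section and the next, $\mathbf X$ is arbitrary. Let $\mathcal P$ be either the class of all schemes or the class of all forecasts. Call $G\in\mathcal P$ *optimal in $\mathcal P$* if (1) holds for all $F\in\mathcal P$. Given such a $G$, put
$$u_t=G_t-X_t,\qquad A_n(D)=n+\sum\Gamma(u_t,D_t).$$
Parts (a) and (c) below are counterparts of the calibration and uniqueness results in [14], with no moment assumptions.

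**Proposition 1** *If $G$ is optimal in $\mathcal P$, then for every $D\in\mathcal P$:*

*(a) $\sum D_t\psi(u_t)=o(A_n(D))$.*

*(b) $\big(\sum D_t^2\psi(u_t)^2\big)^{1/2}=o(A_n(D))$.*

*(c) $G+D$ is optimal in $\mathcal P$ if and only if $\sum\Gamma(u_t,D_t)=o(n)$.*

**Proof:** Compare $G$ with $G\pm\lambda D$, where $0<\lambda\le1$. By (1) and Lemma 1,
$$p\lambda\Big|\sum D_t\psi(u_t)\Big|\le C\lambda^r\sum\Gamma(u_t,D_t)+o(n).$$
Divide by $\lambda A_n(D)$, let $n\to\infty$, and then let $\lambda\to0$ along a sequence. As $r>1$, this gives (a).

For each fixed sequence of signs $\epsilon_t$, part (a) gives $\sum\epsilon_tD_t\psi(u_t)=o(A_n(D))$. By Fubini's theorem, for almost every path of $\mathbf X$ this holds for almost every sequence of independent fair signs. By the Paley-Zygmund inequality, $|\sum\epsilon_tx_t|\ge\frac12(\sum x_t^2)^{1/2}$ with probability at least $3/16$, for any numbers $x_t$. Part (b) follows.

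Finally, (a) and Lemma 1(a) give
$$c\sum\Gamma(u_t,D_t)-o(A_n(D))\le n[L_n(G+D)-L_n(G)]\le C\sum\Gamma(u_t,D_t)+o(A_n(D)).\tag{3}$$
Since $G+D$ is optimal exactly when $L_n(G+D)-L_n(G)\to0$, this proves (c). ∎

## 4 Aggregating Prediction Schemes

Let $F^1,F^2,\dots$ be schemes with $|F^k_t|\le k$. We combine them by the regret matching rule of Blackwell [2] and Hart and Mas-Colell [10], in the weighted average form of [5]. Define recursively
$$H_t=\frac{\sum_k2^{-k}R_{k,t-1}^+F^k_t}{\sum_k2^{-k}R_{k,t-1}^+},\qquad R_{k,n}=\sum_{t=1}^n\Delta_{k,t},\tag{4}$$
where $0/0=0$ and
$$\Delta_{k,t}=I\{t\ge2^k\}\big(|H_t-X_t|^p-|F^k_t-X_t|^p\big).$$
The sums over $k$ have finitely many non-zero terms, and $|H_t|\le\log_2t$.

No rule has vanishing average regret on all unbounded sequences [4]. In the next result, the existence of an optimal forecast supplies the control that usually comes from a moment condition.

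**Proposition 2** *Suppose that $G$ is regular and optimal in $\mathcal P$, and that*
$$\inf_k\ \limsup_{n\to\infty}\frac1n\sum\Gamma(u_t,F^k_t-G_t)=0\quad\text{wp1}.\tag{5}$$
*Then $H$ is regular and optimal in $\mathcal P$.*

**Proof:** Convexity of the loss gives $\sum_k2^{-k}R^+_{k,t-1}\Delta_{k,t}\le0$. Since $((x+y)^+)^2\le(x^++y)^2$, induction yields
$$\sum_k2^{-k}(R^+_{k,n})^2\le\sum_{t=1}^n\sum_k2^{-k}\Delta_{k,t}^2.\tag{6}$$

Put $D=H-G$ and $h_t=1+|H_t|$. By the mean value theorem,
$$|\Delta_{k,t}|\le Ck\,h_t\big(Y_t+(\log_2t)^{p-1}\big).$$
If $|u_t|\ge1+|G_t|$, then $|X_t|\le2|u_t|$. Otherwise $|X_t|\le2(1+|G_t|)$ and $Z_t\ge c(1+|G_t|)^p$. In both cases
$$Y_t\le C\big(|\psi(u_t)|+Z_t^{(p-1)/p}\big).\tag{7}$$
By Young's inequality, the right side of (6) is therefore at most
$$C\sum\big[h_t^2\psi(u_t)^2+Z_t^2+(1+\log_2t)^{2p}\big].$$

The last two terms sum to $o(n^2)$, by regularity. Since $h_t\le1+|G_t|+|D_t|$, Lemma 1(b),(c) give $A_n(h)=O(A_n(D))$. Proposition 1(b), applied to the scheme $h$, then shows that the first term sums to $o(A_n(D)^2)$. Thus $R^+_{k,n}=o(A_n(D))$ for each $k$, and so
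$$n[L_n(H)-L_n(G)]\le n[L_n(F^k)-L_n(G)]+o(A_n(D)).$$

Apply (3) to both sides, noting that $A_n(F^k-G)=O(n)$ by regularity. This gives
$$c\sum\Gamma(u_t,D_t)\le C\sum\Gamma(u_t,F_t^k-G_t)+o(A_n(D)).$$
With (5), it follows that $\sum\Gamma(u_t,D_t)=o(n)$. Hence $H$ is optimal by Proposition 1(c). It is regular because $\Gamma(X_t,h_t)\le C[Z_t+\Gamma(u_t,D_t)]$. ∎

## 5 Sequential Prediction of Ergodic Processes

### 5.1 The Bayes Forecast

For an ergodic process, $Y_n=O(n)$ does not imply $EY_0<\infty$. It does imply that $Y_0$ is integrable on large events that can be recognized from the past. The argument is a variant of the proof of Kac's recurrence formula. For $m\ge1$ let
$$J^m_t=I\{Y_{t-j}\le mj\text{ for all }j\ge1\},\qquad\hat J^m_t=I\{Y_{t-j}\le mj\text{ for }1\le j<t\}.$$

**Lemma 3** *Let $\mathbf X$ be ergodic with $Y_n=O(n)$. Then $E[J_0^mY_0]\le m$. With probability one, $J^m_0\uparrow1$ as $m\to\infty$, and for each $m$ we have $\hat J^m_t=J^m_t$ for all large $t$.*

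**Proof:** The last two claims follow from $Y_{-n}=o(n)$, which holds by Lemma A. If $s<t$ and $J_t^m=1$, then $s+Y_s/m\le t$. The real intervals $[s,s+J_s^mY_s/m)$, $s\in\mathbb Z$, are therefore disjoint. By stationarity, the expected total length of their intersections with $[0,1)$ equals $E[J_0^mY_0]/m$. This length is at most one. ∎

Under the hypotheses of Lemma 3, $E_{t-1}Y_t<\infty$ wp1. Using a regular conditional distribution, define
$$\varphi_t(a)=E_{t-1}\psi(a-X_t).$$
This function is continuous and increases strictly from $-\infty$ to $\infty$. Its zero $B_t=B_0\circ T^t$ is the *Bayes forecast*. By Lemma 1(a), $B_t$ maximizes $E_{t-1}[\,|X_t|^p-|X_t-a|^p\,]$ over $a$. This expectation is finite even if the conditional loss is not.

### 5.2 A Universal Prediction Scheme

A *step function* is a finite rational linear combination $f$ of indicators of half-open boxes with rational corners in some $\mathbb R^j$. It defines the scheme $F_t=f(X_{t-j},\dots,X_{t-1})$ for $t>j$, with $F_t=0$ for $t\le j$. List all these schemes as $F^1,F^2,\dots$, inserting copies of the zero scheme so that $|F^k_t|\le k$. From now on, $H$ denotes the aggregate (4) of this list.

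**Theorem 1** *Let $\mathbf X$ be any ergodic process. If some regular scheme is Cesaro optimal for $\mathbf X$, then $H$ is regular and Cesaro optimal for $\mathbf X$. If some regular forecast is fully optimal, then $H$ is regular and fully optimal.*

The proof is given in Section 6.1.

### 5.3 A Zero-Infinity Law

The next theorem does not presuppose that an optimal scheme exists. Consider the following conditions.

(R1) For every forecast $F$, $\ \limsup_n[L_n(0)-L_n(F)]<\infty$ wp1.

(R2) Either $p\le2$, or $E|X_0|^{p-2}<\infty$.

**Theorem 2** *For an ergodic process $\mathbf X$ the following are equivalent.*

*(a) Conditions (R1) and (R2) hold.*

*(b) $Y_n=O(n)$, and the Bayes forecast is regular and fully optimal.*

*(c) The scheme $H$ is regular and fully optimal.*

*In particular, $H$ is Cesaro optimal for every ergodic process satisfying (R1) and (R2).*

The proof is given in Section 6.2. If $E|X_0|^p<\infty$, then $L_n(0)$ converges and $L_n(F)\ge0$, so (a) holds. Theorem 2 thus contains the existence statement of [14, Theorem 6] and its endpoint $q=p$.

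### 5.4 Moment Conditions

**Corollary 1** *Let $\mathbf X$ be ergodic, and suppose that, on some probability space,*
$$|X_t|\le U_t+\sigma_t|\varepsilon_t|.$$
*Here $\{U_t\}$ and $\{\sigma_t\}$ are non-negative and stationary, and the $\varepsilon_t$ are identically distributed. Suppose there is a filtration $\mathcal G_t\supseteq\mathcal F_t$ such that $\sigma_t$ is $\mathcal G_{t-1}$-measurable, and $\varepsilon_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. If*
$$EU_0^p<\infty,\qquad E\sigma_0^q<\infty\ \text{ for some }q>p,\qquad E|\varepsilon_0|^{p-1}<\infty,$$
*then $H$ is fully optimal for $\mathbf X$.*

Under the squared loss, for instance, $H$ is Cesaro optimal for every square integrable ergodic signal observed in independent i.i.d. noise with a finite mean. The order $p-1$ is exact.

**Corollary 2** *An i.i.d. process has a Cesaro optimal scheme if and only if $E|X_0|^{p-1}<\infty$. In that case $H$ is Cesaro optimal.*

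**Example:** For dependent processes and $p\le2$, Theorem 2 allows arbitrarily heavy tails. Let $\pi$ be any distribution on the positive integers. Let $\{N_t\}$ be the stationary Markov chain that, from state $k$, is redrawn with probability $e^{-k}$ from the distribution proportional to $e^{-j}\pi(j)$, and otherwise stays at $k$. Its marginal distribution is $\pi$. The redrawn values have exponential tails, so $N_t=O(\log t)$. Let $X_t=\pm N_t$, with independent fair signs.

Clipping a forecast to $[-\log^2t,\log^2t]$ does not increase its loss for large $t$. For a clipped forecast $F$, the variables $(|X_t|^p-|X_t-F_t|^p)I\{N_t\le\log^2t\}$ are bounded by $C\log^{2p}t$. By symmetry and convexity, their conditional means are non-positive. The martingale strong law gives (R1). Hence $H$ is fully optimal, although $|X_0|$ has the arbitrary distribution $\pi$.

Our theorems say nothing about processes whose optimal schemes are all irregular. No single scheme can handle all of these, even under a moment condition arbitrarily close to order $p$. In particular, regularity cannot be deleted from Theorem 1.

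**Proposition 3** *Let $\phi\ge0$ be non-decreasing with $\phi(x)/x^p\to0$ as $x\to\infty$, and let $F$ be any scheme. There is an ergodic process with $E\phi(|X_0|)<\infty$ that has a Cesaro optimal scheme, but for which $F$ is not Cesaro optimal.*

## 6 Additional Derivations

### 6.1 Proof of Theorem 1

Let $G$ be regular and optimal in $\mathcal P$. By Proposition 2, it suffices to establish (5).

Regularity gives $A_n(1)=O(n)$, so $\psi(u_n)=o(n)$ by Proposition 1(b). Then $Y_n=o(n)$ by (7). Thus Lemma 3 applies and $B$ is defined.

Identify a step function $f$ with the random variable $f(X_{-j},\dots,X_{-1})$. For each integer $M\ge1$, the variable $B_0I\{|B_0|\le M\}$ is a limit in probability of step functions bounded by $M$. Along such a sequence, Lemma 3 and dominated convergence give
$$E[J_0^m|\varphi_0(f)|]\to E\big[J_0^m|\varphi_0(0)|\,I\{|B_0|>M\}\big].\tag{8}$$
For fixed $m$, the right side tends to zero as $M\to\infty$.

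We first show that
$$\{t:|G_t-B_t|>2\delta\}\ \text{ has density zero wp1, for each }\delta>0.\tag{9}$$
Let $F$ be the scheme of a step function $f$, and set $D_t=\hat J^m_t\operatorname{sgn}(G_t-F_t)$. Then $D\in\mathcal P$, and Proposition 1(a) gives $\sum D_t\psi(G_t-X_t)=o(n)$. By Lemmas 2 and 3,
$$\sum D_t\psi(F_t-X_t)=\sum J^m_tD_t\varphi_t(F_t)+o(n).$$
Subtract these relations. As $\psi$ is increasing, the ergodic theorem yields
$$\limsup_n\frac1n\sum J^m_t\,|\psi(G_t-X_t)-\psi(F_t-X_t)|\le E[J_0^m|\varphi_0(f)|].$$

Fix $b>0$, and let $\kappa>0$ be the infimum of $|\psi(v+d)-\psi(v)|$ over $|v|\le b+\delta$ and $|d|\ge\delta$. The upper density of the set in (9) is then at most
$$\kappa^{-1}E[J_0^m|\varphi_0(f)|]+P\{|f-B_0|>\delta\}+P\{J_0^m=0\}+P\{|B_0-X_0|>b\}.$$
Let $f$ run through the sequence in (8), then let $M\to\infty$, and finally let $m,b\to\infty$. This proves (9).

By (2), there is a finite random function $w$, with $w(\eta)\to0$ as $\eta\to0$, such that
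$$\limsup_n\frac1n\sum Z_tI\{t\in S\}\le w(\eta)$$
for every set of times $S$ of upper density at most $\eta$. Let $\delta<1/3$ and $|f|\le M$, and put $\eta=P\{|f-B_0I\{|B_0|\le M\}|>\delta\}$. We bound $\Gamma(u_t,F_t-G_t)$ using Lemma 1(b),(c).

- The times at which $|F_t-B_tI\{|B_t|\le M\}|>\delta$ or $|G_t-B_t|>2\delta$ have density $\eta$. At these times the bound is $CM^{p+2}Z_t$.
- At the other times with $|B_t|>M$ we have $|F_t|\le\delta$, and the bound is $CZ_t$.
- At all remaining times $|F_t-G_t|\le3\delta$, and the bound is $C\delta^rZ_t$.

Therefore
$$\limsup_n\frac1n\sum\Gamma(u_t,F_t-G_t)\le C\big[M^{p+2}w(\eta)+w(P\{|B_0|>M\})+\delta^rw(1)\big].$$
Let $\eta\to0$ by the choice of $f$, and then let $M\to\infty$ and $\delta\to0$. This gives (5). ∎

### 6.2 Proof of Theorem 2

Theorem 1 shows that (b) implies (c). If (c) holds, then (3) with $G=H$ and $D=-H$ gives $L_n(0)-L_n(H)=O(1)$, and (R1) follows. For $p>2$ we have $Z_t\ge|X_t|^{p-2}$, so regularity and the ergodic theorem give (R2).

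Assume (a) for the rest of this subsection. For a forecast $D$ write
$$g_t(D)=|X_t|^p-|X_t-D_t|^p,\qquad a_t=D_t\psi(X_t),\qquad\gamma_t=\Gamma(X_t,D_t).$$
We call $g_t(D)$ the *gain* of $D$. By Lemma 1, for $|\lambda|\le1$,
$$g_t(D)\le pa_t-c\gamma_t,\qquad g_t(\lambda D)\ge p\lambda a_t-C|\lambda|^r\gamma_t.\tag{10}$$

Three lemmas successively strengthen (R1). The last shows that a forecast that is rarely non-zero gains little, however large its values.

**Lemma 4** *There is a constant $0\le\rho<\infty$ such that, for every forecast $D$, $\rho(D):=\limsup_nn^{-1}\sum g_t(D)\le\rho$ wp1.*

**Proof:** Let $\rho$ be the essential supremum of the variables $\rho(D)$. Then $\rho=\sup_l\rho(D^l)$ for some countable family of forecasts. The forecast given by $D'_1=0$ and $D'_{t+1}=D_t\circ T$ has $\rho(D')=\rho(D)\circ T$. Hence $\rho\circ T\le\rho$, and by ergodicity $\rho$ is a constant in $[0,\infty]$.

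Suppose that $\rho=\infty$, and fix $k$. The first index $l$ with $\rho(D^l)>k$ agrees, with probability at least $3/4$, with an $\mathcal F_N$-measurable index for some $N$. Following the forecast with the latter index after time $N$ gives a forecast $D^{(k)}$ with $P\{\rho(D^{(k)})>k\}\ge3/4$.

Changing finitely many predictions does not affect $\rho(\cdot)$. We may therefore choose $n_1<n_2<\cdots$ recursively so that the forecast $D$ equal to $D^{(k)}$ on $(n_{k-1},n_k]$ has the following property. For each $k$, with probability at least $1/2$, its average gain exceeds $k$ at some time in $(n_{k-1},n_k]$. Then $P\{\rho(D)=\infty\}\ge1/2$, contrary to (R1). ∎

Apply Lemma 4 to $\pm\lambda D$ for small $\lambda$, and use (10). For each $\delta>0$ we obtain a constant $K_\delta>0$ such that every forecast satisfies
$$\Big|\sum a_t\Big|\le\delta\sum\gamma_t+K_\delta n+O(1).\tag{11}$$
For $D\equiv1$, (R2) gives $\sum\gamma_t=O(n)$, and so $Y_n=|a_n|=O(n)$. Thus Lemma 3 applies and $B$ is defined.

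Lemma 4 does not by itself bound the gain on a late block of times, since earlier losses may hide it. We handle this by damping the forecast.

**Lemma 5** *There is a constant $K>0$ such that for every forecast $D$, wp1, for all large $i$,*
$$\max_{2^i<m\le2^{i+1}}\ \sum_{2^i<t\le m}g_t(D)\le K2^i.$$

**Proof:** Let $\delta>0$ be small, depending only on $p$, and put $M=K_\delta/\delta$. Set $\lambda_1=0$. For $t$ in the block $(2^i,2^{i+1}]$, define
$$V_t=M2^i+\sum_{2^i<s<t}\gamma_s+\max_{2^i<s\le t}|D_s|^p,\qquad\lambda_t=\frac{M2^i}{V_t}.$$
Then $\{\lambda_tD_t\}$ is a forecast, $\lambda_t\le1$, and $\lambda_t$ is non-increasing within each block. Let $S_i=\max_{n\le2^{i+1}}|\sum\lambda_ta_t|$. By Lemma 1(d), within block $i$,
$$\lambda_t\gamma_t\le C\lambda_t(|D_t|^p+|a_t|)\le C(M2^i+S_i).$$

For $l\ge0$, consider the times in the block with $2^{-l-1}<\lambda_t\le2^{-l}$. By the definition of $V_t$, the sum of $\gamma_t$ over all but the last of these times is at most $2^{l+1}M2^i$. The sum of $\lambda_t\gamma_t$ over all of them is thus at most $C(M2^i+S_i)$. At these times $\Gamma(X_t,\lambda_tD_t)\le2^{-l(r-1)}\lambda_t\gamma_t$. Summing over $l$ gives
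$$\sum_{2^i<t\le2^{i+1}}\Gamma(X_t,\lambda_tD_t)\le C(M2^i+S_i).$$

Now apply (11) to $\{\lambda_tD_t\}$. With $s_i=2^{-i}S_i$, we find that
$$s_i\le C\delta M+C\delta\sum_{l\le i}2^{l-i}s_l+o(1).$$
If $C\delta\le1/4$, this shows first that $\{s_i\}$ is bounded, and then that $\limsup s_i\le2C\delta M$.

For large $i$ and all $m$ in block $i$, summation by parts now gives
$$\Big|\sum_{2^i<t\le m}a_t\Big|\le\frac{2S_i}{\lambda_m}\le C\delta V_m.\tag{12}$$
In particular, $|a_t|\le C\delta V_m$ for $2^i<t\le m$. Put $W_m=\sum_{2^i<t\le m}\gamma_t$. The second inequality of Lemma 1(d) yields $V_m\le M2^i+CW_m+C\delta V_m$. For small $\delta$ it follows that $V_m\le C(M2^i+W_m)$. By (10) and (12),
$$\sum_{2^i<t\le m}g_t(D)\le C\delta(M2^i+W_m)-cW_m.$$
This is at most $cM2^i$ once $C\delta\le c$. ∎

The next proof cuts the time axis at good starting points, as in covering proofs of the ergodic theorem. Since $D$ need not be stationary, the density of these points must be controlled by a second moment estimate.

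**Lemma 6** *For each $\epsilon>0$ there is a constant $Q_\epsilon$ such that for every forecast $D$, wp1, for all large $n$,*
$$\sum g_t(D)\le\epsilon n+Q_\epsilon\sum I\{D_t\ne0\}.$$

**Proof:** For $s,i\ge0$ define the event
$$\mathcal A_i^s(D)=\Big\{\max_{2^i<m\le2^{i+1}}\ \sum_{2^i<t\le m}g_{s+t}(D)>K2^i\Big\}\in\mathcal F_{s+2^{i+1}}.$$
Let $v_i$ be the essential supremum, over all forecasts $D$, of $P(\mathcal A^0_i(D)\,|\,\mathcal F_{2^i})$.

This supremum is attained along a countable family of forecasts. By selecting among them at time $2^i$, one obtains a forecast that comes within $2^{-i}$ of $v_i$ wp1. The event $\mathcal A_i^0(D)$ involves only predictions made in $(2^i,2^{i+1}]$, so a single forecast does this for all $i$. Lemmas 5 and B then show that $\sum_iv_i<\infty$ wp1.

Fix $0<\eta<1/8$. Choose $i_0$, and then $K'$, so that
$$P\Big\{\sum_{i\ge i_0}v_i>\eta\Big\}<\eta,\qquad P\Big\{\sum_{t=1}^{2^{i_0}}|X_t|^p>K'\Big\}<\eta.\tag{13}$$
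These choices do not depend on $D$. Now fix $D$. Call $s\in\{0,\dots,2^j-1\}$ *good at level $j$* if

1. $\sum_{i\ge i_0}v_i\circ T^s\le\eta$;
2. $\sum_{t=1}^{2^{i_0}}|X_{s+t}|^p\le K'$;
3. none of the events $\mathcal A^s_i(D)$, $i_0\le i\le j$, occurs.

Otherwise call $s$ bad. We claim that wp1, for large $j$, at most $4\eta2^j$ points are bad at level $j$.

To see this, define for $i\ge i_0$
$$q_i^s=P(\mathcal A_i^s(D)\,|\,\mathcal F_{s+2^i}),\qquad\chi_i^s=I\Big\{\sum_{l=i_0}^iv_l\circ T^s\le\eta\Big\},\qquad\xi_i^s=\chi_i^s\big(I\{\mathcal A_i^s(D)\}-q_i^s\big).$$
Since $\{D_{s+t}\circ T^{-s}\}$ is a forecast, stationarity gives $q_i^s\le v_i\circ T^s$. By construction, $\sum_i\chi_i^s\,(v_i\circ T^s)\le\eta$. Hence $\sum_i\chi_i^sq_i^s\le\eta$, and the numbers $\eta_i=E[\chi_i^0v_i]$ are summable.

We have $E(\xi_i^s)^2\le\eta_i$. The variable $\xi_i^s$ is $\mathcal F_{s+2^{i+1}}$-measurable and has conditional mean zero given $\mathcal F_{s+2^i}$. Thus $\xi_i^s$ and $\xi_i^{s'}$ are orthogonal when $|s-s'|\ge2^i$. It follows that
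$$\Xi_j:=2^{-j}\sum_{s<2^j}\sum_{i=i_0}^j\xi_i^s\quad\text{satisfies}\quad\|\Xi_j\|_2\le\sum_{i=i_0}^j2^{(i+1-j)/2}\sqrt{\eta_i}.$$
The right side is the convolution of a summable sequence with a square summable one. Therefore $\sum_jE\,\Xi_j^2<\infty$, and $\Xi_j\to0$ wp1.

The fraction of points that satisfy condition 1 but violate condition 3 is at most $\eta+\Xi_j$. By (13) and the ergodic theorem, the fraction that violate condition 1 or 2 is eventually below $2\eta$. This proves the claim.

If $s$ is good at level $j$ and $m\le2^j$, then conditions 2 and 3, and the bound $g_t(D)\le|X_t|^p$, give
$$\sum_{t=1}^mg_{s+t}(D)\le K'+2Km.\tag{14}$$

Let $2^{j-1}<n\le2^j$ with $j$ large, so that at most $8\eta n$ points are bad. Cut $(0,n]$ into intervals at the good points below $n$. The piece before the first good point has length at most $8\eta n$. By Lemma 4, its gain is at most $8(\rho+1)\eta n+O(1)$.

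Every other piece starts at a good point, and its length is one more than the number of bad points in its interior. Its gain is zero if $D$ vanishes on it, and is bounded by (14) otherwise. Adding these bounds,
$$\sum g_t(D)\le(K'+2K)\sum I\{D_t\ne0\}+8(2K+\rho+1)\eta n+O(1).$$
As $K$ and $\rho$ do not depend on $\eta$, the lemma follows. ∎

**Completion of the proof:** We first show that $B$ is regular. Put $\bar g=E_{-1}g_0(B)$, where $g_0$ is defined by the same formula as $g_t$. Since $\varphi_0(B_0)=0$, Lemma 1(a),(c) give $\bar g\ge c\,E_{-1}\Gamma(X_0,B_0)$.

Let $B^m_t=B_tJ_t^mI\{|B_t|\le m\}$. By Lemma 3, $g_0(B^m)$ is integrable. By Lemma 4 and the ergodic theorem, its mean is at most $\rho$. Monotone convergence yields
$$g^*:=E\bar g=\lim_mEg_0(B^m)\le\rho.$$
Thus $\Gamma(X_0,B_0)$ is integrable. By (R2), so is $\Gamma(X_0,1+|B_0|)$, and hence $B$ is regular.

Next we bound the gain of $B$ from below. Let $D=B-B^m$. At each time at most one of $B^m_t$ and $D_t$ is non-zero, so (10) gives
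$$g_t(B)=g_t(B^m)+g_t(D)\ge g_t(B^m)-g_t(-D)-C\,\Gamma(X_t,D_t).$$
By Lemma 6 and the ergodic theorem,
$$\liminf_n\frac1n\sum g_t(B)\ge Eg_0(B^m)-\epsilon-Q_\epsilon P\{D_0\ne0\}-C\,E\Gamma(X_0,D_0).$$
Letting $m\to\infty$ and then $\epsilon\to0$, we obtain
$$\liminf_n\frac1n\sum g_t(B)\ge g^*.\tag{15}$$

Finally, let $F$ be any forecast. Put $F'_t=F_tJ_t^mI\{|F_t|\le m\}$ and $F''=F-F'$, so that $g_t(F)=g_t(F')+g_t(F'')$. We have
$$|g_t(F')|\le Cm(m^{p-1}+J_t^mY_t),\qquad E_{t-1}g_t(F')\le\bar g\circ T^t.$$
Lemmas 2 and 3 therefore give $\rho(F')\le g^*$.

By (10), there is $\theta\in(0,1)$, depending only on $p$, such that $g_t(F'')\le\theta^{-1}g_t(\theta F'')-c\,\Gamma(X_t,F''_t)$. Lemma 6 then gives, for large $n$,
$$\sum g_t(F'')\le\theta^{-1}\epsilon n+\sum\big[\theta^{-1}Q_\epsilon I\{F_t''\ne0\}-c\,\Gamma(X_t,F_t'')\big].$$
Suppose that $J_t^m=1$, $|X_t|\le m$ and $F''_t\ne0$. Then $|F_t''|>m$, so $\Gamma(X_t,F''_t)\ge cm^p$. If $m$ is large enough, the bracket is negative at all such times. Hence
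$$\rho(F)\le g^*+\theta^{-1}\big(\epsilon+Q_\epsilon P\{J_0^m=0\text{ or }|X_0|>m\}\big).$$
Let $m\to\infty$ and then $\epsilon\to0$ to obtain $\rho(F)\le g^*$. With (15), this shows that $B$ is fully optimal. ∎

### 6.3 Proof of Corollary 1

Condition (R2) holds because $EY_0<\infty$. To verify (R1), fix a forecast $F$. Put $e_t=|\varepsilon_t|^{p-1}$ and $b_t=|F_t|\sigma_t^{p-1}$. By (10) and Lemma 1(d),
$$g_t(F)\le C|F_t|U_t^{p-1}+Cb_te_t-c|F_t|^p.\tag{16}$$
We bound $\sum b_te_t$ by a counting argument of the kind used for weighted averages in [11].

Define $s_0>1$ by $1/s_0=1/p+(p-1)/q$, and let $s=\min(s_0,2)$. Let $V_n=\sum(1+|F_t|^p+\sigma_t^q)$. Then $V_t\ge t$, and Young's inequality gives $b_t^s\le V_t-V_{t-1}$. For each $y>0$,
$$\sum_{t\ge1}\min\Big(1,\frac{b_ty}{V_t}\Big)^2\le y+y^s\sum_{t:V_t>y}\frac{V_t-V_{t-1}}{V_t^s}\le\Big(2+\frac1{s-1}\Big)y.$$

Put $z_t=\min(1,b_te_t/V_t)$. Since $e_t$ is independent of $(b_t,V_t)$, integrating the last display over the distribution of $e_0$ gives $E\sum_{t\ge1}z_t^2<\infty$. Hence $V_tz_t=b_te_t$ for all large $t$, and $\sum_{t\ge1}[z_t-E(z_t\,|\,\mathcal G_{t-1})]$ converges. By Kronecker's lemma,
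$$\sum b_te_t\le Ee_0\sum b_t+o(V_n).$$

Insert this in (16). Young's inequality and the ergodic theorem bound $\sum g_t(F)$ by $O(n)-(c/2-o(1))\sum|F_t|^p$. Thus (R1) holds, and Theorem 2 applies. ∎

### 6.4 Proof of Corollary 2

Sufficiency is Corollary 1 with $U_t=0$ and $\sigma_t=1$. Conversely, let $G$ be Cesaro optimal. Put $\xi_t=1+Y_t$ and $S_n=\sum\xi_t$. We have
$$\operatorname{sgn}(G_t)\psi(u_t)\ge c|G_t|^{p-1}-CY_t,\qquad\Gamma(u_t,1)\le C(\xi_t+|G_t|^{p-1}).$$
Proposition 1(a) with $D=\operatorname{sgn}G$ gives $\sum|G_t|^{p-1}=O(S_n)$. Proposition 1(b) with $D\equiv1$ then gives $|u_n|^{p-1}=o(S_n)$.

Choose $b$ with $P\{|X_0|\le b\}>0$, and let $\epsilon>0$. If $|G_n|^{p-1}>\epsilon S_{n-1}$ infinitely often, then by Lemma B, $|X_n|\le b$ at infinitely many of those times. This contradicts the bound on $u_n$. Therefore $|G_n|^{p-1}=o(S_n)$, and so $\xi_n=o(S_n)$.

This forces $E\xi_0<\infty$ by a classical argument (cf. Kesten [12] and Erickson [6]), which we include. Let $\mu(x)=E\min(\xi_0,x)$. Both $\mu(x)$ and $x/\mu(x)$ are continuous and non-decreasing. Choose $x_n$ with $x_n/\mu(x_n)=2n$. Markov's inequality for the truncated sum gives $P\{S_n\le x_n\}\ge1/2$.

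Since $\xi_{n+1}\le S_n$ eventually, Lemma B shows that
$$\sum_{n\ge1}P\{\xi_0>x_n\}\,I\{S_n\le x_n\}<\infty\quad\text{wp1}.$$
Integrate over an event of probability at least $3/4$ on which this sum is bounded. We obtain $\sum_nP\{\xi_0>x_n\}<\infty$, so $\xi_0/\mu(\xi_0)$ is integrable. It dominates the variables $\min(\xi_0,x)/\mu(x)$, each of which has mean one. If $E\xi_0$ were infinite, these would tend to zero as $x\to\infty$, contradicting dominated convergence. ∎

### 6.5 Proof of Proposition 3

We attach unknown large values to rare states, as in the lower bounds of [9, 3]. For $k\ge1$, choose positive integers $a_k$ so large that $\pi_k=ka_k^{-p}$ satisfies $\pi_k(1+\phi(a_k+1))\le2^{-k-1}$. Put $a_0=0$ and $\pi_0=1-\sum_{k\ge1}\pi_k$. Let $\{N_t\}$ be i.i.d. with distribution $\pi$. For a sequence of signs $\theta=\{\theta_k\}$, define
$$X_t=\theta_{N_{t-1}}a_{N_{t-1}}+2^{-N_t-1}.$$
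This process is ergodic, and $E\phi(|X_0|)<\infty$.

The fractional part of $X_{t-1}$ reveals $N_{t-1}$. For $t\ge2$, a scheme may therefore predict $G_t=\theta_{N_{t-1}}a_{N_{t-1}}+b$, where $b$ minimizes $E|2^{-N_0-1}-b|^p$. Its losses are at most one. A competitor can be clipped, without increasing its loss, to the unit interval known to contain $X_t$. Lemma 2 then shows that $G$ is Cesaro optimal.

Now choose the signs independently and fairly. Let $\tau_k$ be the first $t\ge1$ with $N_{t-1}=k$. The observations before $\tau_k$ do not involve $\theta_k$. Conditionally on $\{N_t\}$ and the other signs, the loss of $F$ at time $\tau_k$ is thus at least $a_k^p$ with probability at least $1/2$. Moreover $P\{\tau_k\le2/\pi_k\}\ge1/2$.

It follows that $P\{\sup_nL_n(F)\ge k/2\}\ge1/4$ for every $k$. By Fubini's theorem, there is a fixed $\theta$ for which $\limsup_nL_n(F)=\infty$ with probability at least $1/4$. For that process $F$ is not Cesaro optimal. ∎
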